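# A SHORT PROOF OF THE REGULARITY OF NORMAL EXTREMALS UNDER TIME-VARYING STATE AND CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shvartsman and Vinter proved that normal extremal controls are Lipschitz continuous for control-affine problems with a cost strongly convex in the control, sufficiently regular data, and finitely many state inequalities and convex control inequalities, provided the active constraints satisfy a positive linear independence condition. We give a short, elementary proof of their theorem. The maximum condition is compared at two times, and the resulting inequality is averaged over all pairs of times in an interval. After averaging, the principal term containing the state constraint multipliers is nonpositive, whichever constraints are active. This removes both the induction on active constraints and the appeal to stability theory for nonlinear programs. When the control set is only closed, convex and Lipschitz in time, the same argument shows that normal extremal controls are Hölder continuous with index 1/2, for any number of state constraints and with no independence condition.

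**Key Words.** Optimal control, state constraints, Lipschitz controls, mean oscillation.

**AMS Subject Classification.** Primary: 49N60. Secondary: 49K15.

## 1 Introduction

This paper concerns the regularity of extremals of the problem

$$
(\mathcal P)\quad\left\{\begin{array}{l}
\text{Minimize } g(x(S),x(T))+\int_S^T L(t,x(t),u(t))\,dt\\
\text{over } x\in W^{1,1}([S,T];\mathbb R^n)\text{ and measurable }u:[S,T]\to\mathbb R^m\text{ with}\\
\dot x(t)=f(t,x(t))+G(t,x(t))u(t),\quad u(t)\in U(t)\quad\text{a.e.},\\
h_j(t,x(t))\le 0\quad\text{for } t\in[S,T],\ j=1,\dots,r,\\
(x(S),x(T))\in C.
\end{array}\right.
$$

Here $g$, $L$ and the $h_j$ are real valued, $f$ and $G$ take values in $\mathbb R^n$ and $\mathbb R^{n\times m}$, and $C$ is closed. A pair $(x,u)$ obeying the constraints is called a process. In the main theorem the control set has the form

$$
U(t)=\{u\in\mathbb R^m : d_i(t,u)\le 0,\ i=1,\dots,l\}. \tag{1.1}
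$$

Either of $r$ and $l$ may be zero.

Hager [9] proved Lipschitz continuity of optimal controls for linear-convex problems with linearly independent active constraints, and Malanowski [10] treated dynamics nonlinear in the state. For a fixed control set, Galbraith and Vinter [7] showed that independence need only be tested with nonnegative weights on the state constraints. Shvartsman and Vinter [13, Theorem 3.2] obtained the corresponding result for the moving sets (1.1). This is the theorem we reprove. For general Lipschitz moving convex sets, under a constraint qualification, they also proved Hölder continuity with index $1/2$ when $r\le1$, and a weaker "lower Hölder" property when $r>1$.

The proof in [13] follows a plan going back to Hager. It first excludes jumps of the control and interior atoms of the multipliers. It next estimates the multipliers on special intervals, where every constraint active somewhere inside is active at both ends. It then reaches arbitrary intervals by induction on the number of active constraints. The motion of $U(t)$ is handled through a Fenchel conjugate and Robinson's stability theorem [12].

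Bonnans [2] extends Hager's method to constraints of higher order. Dontchev and Hager [5] give a different proof for linear-quadratic problems with independent constraints, based on their analysis of the Euler discretization. Other regularity results, under different hypotheses, appear in [4], [6] and [8]. Bettiol and Frankowska [1] obtain Hölder continuity for smooth state constraints and lower Hölder continuity for less regular ones.

Our proof rests on one observation. If $\varphi\le0$ is Lipschitz and $\mu$ is a finite nonnegative measure carried by $\{\varphi=0\}$, then

$$
\iint_{a<s<t<b}\mu([s,t))\,\big(\dot\varphi(t)-\dot\varphi(s)\big)\,ds\,dt\le0 \tag{1.2}
$$

for *every* interval $[a,b]$. No condition is imposed at $a$ or $b$, and atoms are allowed. We can therefore sum (1.2) over all the state constraints at once, with no jump analysis, special intervals or induction. The motion of $U(t)$ is handled by the gradient inequality for convex functions. The argument also gives full Hölder continuity for every $r$, without a constraint qualification.

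The other ingredients are known. Comparison at two times by strong monotonicity is standard; see [9] and [13, Lemmas 5.1 and 5.3]. The closest antecedent of (1.2) that we know is the use of complementarity and Fubini's theorem on special intervals in [13, Lemma 5.7]. The passage from mean oscillation to Hölder continuity is due to Campanato [3] and Meyers [11], and we include its short proof. Beyond calculus and elementary convexity, we use only Fubini's theorem, Lebesgue's differentiation theorem and the finite-dimensional multiplier rule.

Section 3 makes explicit two points on which the wording of the hypotheses in [13] is loose: local Lipschitz constants are uniform, and the independence condition holds at all times. The original proof uses both, and we show by examples that the theorem is false if either is dropped.

Throughout, $|\cdot|$ is the Euclidean norm, $\partial$ the limiting subdifferential and $N_A$ the limiting normal cone. For convex $A$ and $u\in A$,
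$$N_A(u)=\{e:\langle e,v-u\rangle\le0\text{ for all }v\in A\}.$$

## 2 The Maximum Principle in Normal Form

Set $\mathcal H(t,x,q,u)=\langle q,f(t,x)+G(t,x)u\rangle-L(t,x,u)$.

**Definition 2.1** A process $(\bar x,\bar u)$ is a *normal extremal* if there are $p\in W^{1,1}([S,T];\mathbb R^n)$ and finite nonnegative Borel measures $\mu_1,\dots,\mu_r$ on $[S,T]$ such that, with

$$
q(t)=p(t)+\sum_j\int_{[S,t)}\nabla_xh_j(\tau,\bar x(\tau))\,\mu_j(d\tau), \tag{2.1}
$$

the following conditions hold:

$$
-\dot p(t)\in\operatorname{co}\partial_x\mathcal H(t,\bar x(t),q(t),\bar u(t))\quad\text{a.e.}, \tag{2.2}
$$

$$
\bar u(t)\text{ maximizes }\mathcal H(t,\bar x(t),q(t),\cdot)\text{ over }U(t)\quad\text{a.e.}, \tag{2.3}
$$

$$
\operatorname{supp}\mu_j\subset\{t:h_j(t,\bar x(t))=0\},\quad j=1,\dots,r, \tag{2.4}
$$

$$
\Big(p(S),\,-p(T)-\sum_j\int_{[S,T]}\nabla_xh_j\,d\mu_j\Big)\in(\partial g+N_C)(\bar x(S),\bar x(T)). \tag{2.5}
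$$

These are the conditions of the state constrained Maximum Principle [14] with cost multiplier one. As in [13], they are our starting point. Our proofs use neither optimality nor (2.5).

## 3 Lipschitz Continuity of Normal Extremals

Fix a normal extremal $(\bar x,\bar u)$ and a tube
$$\Omega=\{(t,x):t\in[S,T],\ |x-\bar x(t)|\le\bar\varepsilon\},\qquad\bar\varepsilon>0.$$
The hypotheses are numbered as in [13].

**(H1)** The functions $f$, $G$, $L$ and $g$ are locally Lipschitz.

**(H2)** On $\Omega$, each $h_j$ is $C^1$ and has a locally Lipschitz gradient.

**(H3)** The sets $U(t)$ are nonempty, closed and convex, and $U(\cdot)$ is Lipschitz for the Hausdorff distance.

**(H4)** There is $\sigma>0$ such that $L(t,x,\cdot)-\frac\sigma2|\cdot|^2$ is convex and $C^2$ for each $(t,x)\in\Omega$. The gradient $\nabla_uL$ is locally Lipschitz in $(t,x)$, uniformly for $u$ in compact sets.

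Theorem 4.1(A) below shows that (H1)–(H4) give $\bar u$ a continuous representative. All further hypotheses and conclusions refer to this representative. Write

$$
\mathcal J(t)=\{j:h_j(t,\bar x(t))=0\},\qquad w_j(t)=G^T(t,\bar x(t))\nabla_xh_j(t,\bar x(t)),
$$

and, when (1.1) holds,

$$
\mathcal T(t)=\{i:d_i(t,\bar u(t))=0\},\qquad z_i(t)=\nabla_ud_i(t,\bar u(t)).
$$

**(H5)** $U$ is given by (1.1). Each $d_i$ is convex and $C^2$ in $u$, and $d_i$ and $\nabla_ud_i$ are locally Lipschitz in $t$. For every $t$, the vectors $z_i(t)$, $i\in\mathcal T(t)$, are linearly independent.

**(H6)** For every $t\in[S,T]$ and all numbers $\alpha_j\ge0$, $j\in\mathcal J(t)$, and $\beta_i\in\mathbb R$, $i\in\mathcal T(t)$, not all zero,

$$
\sum_{j\in\mathcal J(t)}\alpha_jw_j(t)+\sum_{i\in\mathcal T(t)}\beta_iz_i(t)\ne0.
$$

The proof in [13] takes the smoothness in (H4) and (H5) to hold with locally uniform constants. This is how the constants $k_4$, $k_5$ and $k_L$ arise in Lemma 5.5 there, and how [12] is applied in Lemma 5.6. We give the convention a name.

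**(U)** For each compact $D\subset\mathbb R^m$, $\nabla_uL$ is Lipschitz on $\Omega\times D$. When (H5) is assumed, $d_i$ and $\nabla_ud_i$ are Lipschitz on $[S,T]\times D$.

**Theorem 3.1** (Shvartsman and Vinter) *Let $(\bar x,\bar u)$ be a normal extremal, and assume (H1)–(H6) with the convention (U). Then $\bar u$ is Lipschitz continuous on $[S,T]$, and each $\mu_j$ has a bounded density on $(S,T)$.*

When $r=0$, (H6) is contained in (H5) and may be omitted.

As printed in [13], (H6) mentions only times at which both $\mathcal J(t)$ and $\mathcal T(t)$ are nonempty, but Lemma 5.4 there uses it at all times. The next two examples show that this reading, and the convention (U), cannot be dropped. They play no part in the proofs. In both, $[S,T]=[0,1]$, $n=1$, $f=0$, $g=0$, $p=0$ and $C=\{(\bar x(0),\bar x(1))\}$.

**Example 3.2** Let $m=r=1$, $l=0$, $G=t$ and $L=u^2/2$. Put $A=\bigcup_{k\ge1}[2^{-k},2^{-k}+8^{-k}]$ and $\mu(dt)=t^{-2}\mathbf 1_A\,dt$, a finite measure. Define

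$$
q(t)=\mu([0,t)),\quad \bar u(t)=tq(t),\quad \bar x(t)=\int_0^t\tau^2q(\tau)\,d\tau,\quad h(t,x)=x-\bar x(t).
$$

This is a normal extremal. Since $(t^2q)'=2tq+\mathbf 1_A$ is bounded, (H1)–(H5) and (U) hold. The set $\mathcal T(t)$ is always empty, so the printed form of (H6) is vacuous. Yet $\dot{\bar u}=q+t^{-1}\mathbf 1_A$ is not essentially bounded.

**Example 3.3** Let $m=l=2$, $r=0$, $G=0$ and $\bar x=0$. Put $\omega=\sin^2(t^{-2})$ and $\lambda=t^3\omega+t\arctan\omega$. Define, by continuity at $t=0$,

$$
L=\tfrac12|u|^2+\int_0^{u_1}t\arctan(v/t^3)\,dv,\qquad d_1=t^3\omega+t^2\lambda-u_1-tu_2,\qquad d_2=u_2^2-9.
$$

At $\bar u=(t^3\omega,t\lambda)$ only $d_1$ is active, and $\nabla_uL=-\lambda\nabla_ud_1$ with $\lambda\ge0$. So $(\bar x,\bar u)$ is a normal extremal. The $t$-derivatives of $t\arctan(v/t^3)$ and $t^3\omega+t^2\lambda$ are uniformly bounded, and (H1)–(H6) follow. However, $\partial^2L/\partial u_1^2=1+t^{-2}$ at $u_1=0$, so (U) fails. The component $\bar u_2=t^4\omega+t^2\arctan\omega$ is not Lipschitz.

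## 4 Regularity for General Control Constraint Sets

We now drop the representation (1.1). For a fixed control set $U$, we use the following condition, which is (H6A)(i) of [13].

**(H6A)** There is $\varepsilon>0$ such that, for every $t$ and all $\alpha_j\ge0$, $j\in\mathcal J(t)$, not all zero,

$$
\sum_{j\in\mathcal J(t)}\alpha_jw_j(t)\notin V(t):=\operatorname{span}\bigcup_{v\in U,\ |v-\bar u(t)|\le\varepsilon}N_U(v).
$$

**Theorem 4.1** *Let $(\bar x,\bar u)$ be a normal extremal and assume (H1)–(H4).*

*(A) For any $r\ge0$, $\bar u$ agrees almost everywhere with a function that is Hölder continuous with index $1/2$ on $[S,T]$.*

*(B) Suppose also that $U(t)$ does not depend on $t$, and that either $r=0$ or both (U) and (H6A) hold. Then $\bar u$ is Lipschitz continuous.*

This covers all parts of [13, Theorem 4.3]. Part (A) strengthens that theorem by removing the constraint qualification and by giving Hölder continuity, in place of lower Hölder continuity, when $r>1$. By [13, Example 4.1], the index $1/2$ cannot be increased.

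## 5 Preliminary Analysis

In this section we assume only (H1)–(H4). Write $u$ for $\bar u$, and set

$$
F(t,v)=\nabla_uL(t,\bar x(t),v),\qquad y(t)=G^T(t,\bar x(t))q(t),\qquad \varphi_j(t)=h_j(t,\bar x(t)).
$$

The function $y$ is bounded. By (H4), $F$ is continuous and

$$
\langle F(t,v)-F(t,v'),v-v'\rangle\ge\sigma|v-v'|^2. \tag{5.1}
$$

By (2.3) and the chain rule, there is a set $E\subset(S,T)$ of full measure on which $u(t)\in U(t)$ and

$$
e(t):=y(t)-F(t,u(t))\in N_{U(t)}(u(t)),\qquad \dot\varphi_j(t)=c_j(t)+\langle w_j(t),u(t)\rangle. \tag{5.2}
$$

Here $c_j=\nabla_th_j+\langle\nabla_xh_j,f\rangle$, evaluated at $(t,\bar x(t))$.

**Lemma 5.1** *The functions $u$ and $e$ are bounded on $E$. The functions $\bar x$, $p$, $\varphi_j$, $c_j$ and $w_j$ are Lipschitz.*

**Proof.** By (H3) we can choose $v(t)\in U(t)$ bounded independently of $t$. For $t\in E$, (5.1) and $\langle e(t),u(t)-v(t)\rangle\ge0$ give

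$$
\sigma|u(t)-v(t)|^2\le\langle y(t)-F(t,v(t)),\,u(t)-v(t)\rangle.
$$

Hence $u$ is bounded on $E$, and so is $e$. The state equation, (2.2) and (H1) now bound $\dot{\bar x}$ and $\dot p$. The remaining assertions follow from (H1) and (H2). $\square$

For $s<t$ in $E$, put $\delta=t-s$, write $\Delta\psi=\psi(t)-\psi(s)$ for any function $\psi$, and define

$$
M_j=\mu_j([s,t)),\qquad M=\sum_jM_j,\qquad R(s,t)=\sum_jM_j\,\Delta\dot\varphi_j.
$$

Note that $M$ and $R$ are bounded. Below, $K$ and the constants implicit in $O(\cdot)$ may change from line to line, but never depend on $s$ or $t$.

**Lemma 5.2** *For $s<t$ in $E$,*

$$
F(t,u(t))-F(t,u(s))+\Delta e=\sum_jM_jw_j(t)+O(\delta), \tag{5.3}
$$

$$
\sigma|\Delta u|^2+\langle\Delta e,\Delta u\rangle\le R(s,t)+K\delta\,(|\Delta u|+M). \tag{5.4}
$$

**Proof.** By (2.1) and Lemma 5.1, $\Delta q=\sum_jM_j\nabla_xh_j(t,\bar x(t))+O(\delta)$. Hence $\Delta y=\sum_jM_jw_j(t)+O(\delta)$. Also $F(t,u(s))-F(s,u(s))=O(\delta)$, by (H4). The definition of $e$ now gives (5.3).

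By (5.2) and Lemma 5.1, $\langle w_j(t),\Delta u\rangle=\Delta\dot\varphi_j+O(\delta)$. Taking the inner product of (5.3) with $\Delta u$ and using (5.1) therefore gives (5.4). $\square$

The next lemma says that, in proving regularity, the term $R$ may be discarded.

**Lemma 5.3** *Let $I\subset[S,T]$ be a nontrivial compact interval, and let $\theta\in(0,1]$ and $c,k>0$. Suppose that*

$$
|\Delta u|^2\le c\,R(s,t)+k^2\delta^{2\theta}\quad\text{for all }s<t\text{ in }I\cap E. \tag{5.5}
$$

*Then $u$ agrees almost everywhere on $I$ with a function that is Hölder continuous with index $\theta$.*

**Proof.** Let $J=[a,b]\subset I$ have length $|J|>0$. By Fubini's theorem,

$$
\begin{aligned}
\iint_{a<s<t<b}R(s,t)\,ds\,dt
&=\sum_j\int_{(a,b)}\int_a^\tau\!\!\int_\tau^b\big(\dot\varphi_j(t)-\dot\varphi_j(s)\big)\,dt\,ds\;\mu_j(d\tau)\\
&=\sum_j\int_{(a,b)}\big[(\tau-a)\varphi_j(b)+(b-\tau)\varphi_j(a)-(b-a)\varphi_j(\tau)\big]\,\mu_j(d\tau).
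\end{aligned}
$$

Each integral is nonpositive, because $\varphi_j\le0$ everywhere and $\varphi_j=0$ on $\operatorname{supp}\mu_j$. This is (1.2). Integrating (5.5) thus gives

$$
\iint_{a<s<t<b}|u(t)-u(s)|^2\,ds\,dt\le k^2|J|^{2+2\theta}.
$$

We finish with the argument of Campanato and Meyers. Let $u_J$ be the mean of $u$ over $J$, and let $J^-$ and $J^+$ be the left and right halves of $J$. By the Cauchy–Schwarz inequality,

$$
|u_{J^\pm}-u_J|^2=\tfrac14|u_{J^+}-u_{J^-}|^2\le\frac1{|J|^2}\int_{J^-}\!\int_{J^+}|u(t)-u(s)|^2\,dt\,ds\le k^2|J|^{2\theta}.
$$

This holds for every subinterval $J$ of $I$. Suppose $a$ and $b$ are Lebesgue points of $u$. Halving $J$ repeatedly towards $a$, and likewise towards $b$, we obtain

$$
|u(b)-u(a)|\le|u(a)-u_J|+|u(b)-u_J|\le2k\sum_{\nu\ge0}\big(2^{-\nu}|J|\big)^\theta=\frac{2k}{1-2^{-\theta}}(b-a)^\theta.
$$

Almost every point of $I$ is a Lebesgue point, so extension by continuity completes the proof. $\square$

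## 6 Proofs of Theorem 3.1 and Theorem 4.1

**Proof of Theorem 4.1(A).** Let $s<t$ belong to $E$. By (H3) there is $v\in U(t)$ with $|v-u(s)|\le K\delta$. Since $e(t)$ is bounded and normal to $U(t)$ at $u(t)$,

$$
\langle e(t),\Delta u\rangle\ge\langle e(t),v-u(s)\rangle\ge-K\delta.
$$

In the same way, $-\langle e(s),\Delta u\rangle\ge-K\delta$. As $u$ and $M$ are bounded, (5.4) gives $\sigma|\Delta u|^2\le R(s,t)+K\delta$. Apply Lemma 5.3 with $I=[S,T]$ and $\theta=1/2$. $\square$

From now on $u$ is the continuous representative, and we remove from $E$ the null set on which $u$ was changed. By (H3), $u(t)\in U(t)$ for every $t$.

For the Lipschitz assertions, it suffices to show that each $t_0\in[S,T]$ has a neighborhood $I$ in $[S,T]$, a compact interval, such that

$$
M\le K(\delta+|\Delta u|)\quad\text{and}\quad\langle\Delta e,\Delta u\rangle\ge-K\delta(\delta+|\Delta u|) \tag{6.1}
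$$

for all $s<t$ in $I\cap E$. Here $K$ may depend on $t_0$. Indeed, (5.4) and (6.1) give

$$
\sigma|\Delta u|^2\le R(s,t)+K\delta(\delta+|\Delta u|)\le R(s,t)+\tfrac\sigma2|\Delta u|^2+K\delta^2.
$$

Lemma 5.3 with $\theta=1$ shows that $u$ is Lipschitz on $I$. Then (6.1) yields $M\le K\delta$. Since $E$ is dense, each $\mu_j$ has a bounded density on the interior of $I$. By compactness of $[S,T]$, $u$ is Lipschitz on $[S,T]$ and the densities are bounded on $(S,T)$.

**Proof of Theorem 3.1.** Fix $t_0$. By continuity, we can choose $I$ so that constraints inactive at $t_0$ are inactive throughout $I$. In particular, $M_j=0$ for $j\notin\mathcal J(t_0)$. In the sums below, $j$ ranges over $\mathcal J(t_0)$ and $i$ over $\mathcal T(t_0)$.

After shrinking $I$, there is $\gamma>0$ such that

$$
\Big|\sum_j\alpha_jw_j(t)+\sum_i\beta_iz_i(t)\Big|\ge\gamma\Big(\sum_j\alpha_j+\sum_i|\beta_i|\Big) \tag{6.2}
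$$

for all $t\in I$, $\alpha_j\ge0$ and $\beta_i\in\mathbb R$. At $t_0$ this follows from (H6), by minimizing over the compact set of such coefficients with $\sum\alpha_j+\sum|\beta_i|=1$. It persists near $t_0$, with $\gamma$ halved, because $w_j$ and $z_i$ are continuous. If both index sets are empty, (6.2) is trivial.

For $t\in I\cap E$, the point $u(t)$ minimizes $L(t,\bar x(t),\cdot)-\langle y(t),\cdot\rangle$ over the set (1.1), and the active constraint gradients are linearly independent. The Karush–Kuhn–Tucker rule therefore gives numbers $\lambda_i(t)$ with

$$
e(t)=\sum_i\lambda_i(t)z_i(t),\qquad\lambda_i(t)\ge0,\qquad\lambda_i(t)\,d_i(t,u(t))=0. \tag{6.3}
$$

The $\lambda_i$ are bounded on $I\cap E$, by (6.2) with all $\alpha_j=0$.

*The first inequality in (6.1).* By (U), both $\Delta z_i$ and $F(t,u(t))-F(t,u(s))$ are $O(\delta+|\Delta u|)$. Substituting
$$\Delta e=\sum_i\Delta\lambda_i\,z_i(t)+\sum_i\lambda_i(s)\,\Delta z_i$$
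into (5.3), we find

$$
\sum_jM_jw_j(t)-\sum_i\Delta\lambda_i\,z_i(t)=O(\delta+|\Delta u|).
$$

Since $M_j\ge0$, (6.2) applies and gives

$$
M+\sum_i|\Delta\lambda_i|\le K(\delta+|\Delta u|). \tag{6.4}
$$

*The second inequality in (6.1).* Put $D_i(v)=d_i(t,v)-d_i(s,v)$. By (U), $|D_i|+|\nabla D_i|\le K\delta$ on a ball containing the range of $u$. We have

$$
\begin{aligned}
\lambda_i(t)\langle z_i(t),\Delta u\rangle&\ge-\lambda_i(t)\,d_i(t,u(s))\ge-\lambda_i(t)\,D_i(u(s)),\\
-\lambda_i(s)\langle z_i(s),\Delta u\rangle&\ge-\lambda_i(s)\,d_i(s,u(t))\ge\lambda_i(s)\,D_i(u(t)).
\end{aligned}
$$

In each line, the first step uses convexity of $d_i$ and (6.3). The second steps use $d_i(s,u(s))\le0$ and $d_i(t,u(t))\le0$, respectively. Adding the two lines and summing over $i$, we get

$$
\begin{aligned}
\langle\Delta e,\Delta u\rangle&\ge\sum_i\Big(\lambda_i(s)\big[D_i(u(t))-D_i(u(s))\big]-\Delta\lambda_i\,D_i(u(s))\Big)\\
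&\ge-K\delta\Big(|\Delta u|+\sum_i|\Delta\lambda_i|\Big).
\end{aligned}
$$

Together with (6.4), this proves (6.1), and hence the theorem. $\square$

**Proof of Theorem 4.1(B).** Since $e(s)$ and $e(t)$ are normals to the same convex set, $\langle\Delta e,\Delta u\rangle\ge0$. If $r=0$, then $M=0$ and (6.1) holds.

Otherwise fix $t_0$, and let $P$ be the orthogonal projection onto $V(t_0)^\perp$. Choose $I$ so that $\mathcal J(t)\subset\mathcal J(t_0)$ and $|u(t)-u(t_0)|\le\varepsilon$ on $I$. Then $Pe=0$ on $I\cap E$. By (H6A) and the argument used for (6.2), after shrinking $I$ there is $\gamma>0$ with

$$
\Big|P\sum_{j\in\mathcal J(t_0)}\alpha_jw_j(t)\Big|\ge\gamma\sum_{j\in\mathcal J(t_0)}\alpha_j\qquad\text{for }t\in I,\ \alpha_j\ge0.
$$

Applying $P$ to (5.3) and using (U) gives $\gamma M\le K(\delta+|\Delta u|)$. So (6.1) holds in this case too. $\square$
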